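# Symmetric Low-Mode Forcing of the One-Dimensional Harmonic Map Heat Flow: Approximate Reachability up to Symmetry and Homotopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the harmonic map heat flow from an interval or a circle into $\mathbb S^2$, forced by finitely many cosine modes with unrestricted amplitudes. The modes $\cos 2\pi kx$, $k\in\mathbb N_0$, act identically at $x$ and $1-x$. We ask whether they can nevertheless steer the two halves of a state independently. Assume that the forced modes use at least two coordinate directions and are not all constant, and let $\Gamma$ be their finite symmetry group. We prove that, in any prescribed time and on any compact $\Gamma$-invariant set of $H^1$ data, the uniform limits of the solution maps are exactly the continuous equivariant maps that are equivariantly homotopic to the inclusion. For the Neumann problem with the modes proposed by Mukherjee, Fahim and Hausenblas, it follows that every non-symmetric datum can be steered arbitrarily close to every state. We also determine all finite sets of modes for which the Neumann problem is approximately controllable.

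**Keywords and phrases:** harmonic map heat flow, low-mode forcing, approximate controllability, ensemble control, symmetry, Lie saturation.

**AMS subject classification (2020):** Primary 93B05, 93C20, 58E20; Secondary 35K55, 93B27.

## 1. Introduction

Eells and Sampson [11] introduced the harmonic map heat flow in order to deform a given map into a harmonic one. For maps into the sphere it describes the relaxation of a magnetization, and an applied field is the natural control. In one space dimension this gives

$$
M_t=M_{xx}+|M_x|^2M+M\times v,\qquad M_x(t,0)=M_x(t,1)=0, \tag{1.1}
$$

where $v=\sum_{(k,j)\in\mathcal K}v_k^j(t)\cos(2\pi kx)\,e_j$ and $\mathcal K$ is finite.

### A forcing that cannot tell $x$ from $1-x$

Put

$$
\mathcal K_0=\{(0,1),(0,2),(1,1)\},\qquad \mathcal K_m=\{m,m+1\}\times\{1,2,3\}\quad(m\in\mathbb N).
$$

Mukherjee, Fahim and Hausenblas [21] study (1.1) for $\mathcal K_0$ and $\mathcal K_1$. For the system without drift, they conjecture that $\mathcal K_m$ acts like $\mathcal K_1$. All these fields are symmetric about $x=1/2$. Write $M^*(x)=M(1-x)$. A state with $M=M^*$ keeps this property under every control. Our question concerns the other states.

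> *Can a symmetric field steer the two halves of a non-symmetric state to independent targets?*

Two computations suggest that it cannot. Without the drift, $M(x)\cdot M(1-x)$ is conserved for every $x$. For planar solutions $M=(\cos\vartheta,\sin\vartheta,0)$ with $v$ parallel to $e_3$, the difference $\vartheta(x)-\vartheta(1-x)$ solves the free heat equation. We show that for (1.1) the answer is nevertheless yes, in the approximate sense.

### Earlier work on controlled geometric flows

Liu [20] controlled the harmonic map heat flow by an external field under a hemisphere condition. Coron and Xiang [8] obtained global controllability to harmonic maps on the circle by a localized force. Jiao and Tai [13] proved local exact controllability of the Landau–Lifshitz–Gilbert equation by a localized field. Low-mode forcing is considered in [6] and [21]. These papers steer one solution at a time.

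### Saturation and ensembles

Low-mode saturation goes back to Agrachev and Sarychev [2] and rests on the extension techniques described in [14]. Duca and Nersesyan [9] adapted it to bilinear controls. For a scalar heat equation, Duca, Pozzoli and Urbani [10] obtained approximate controllability between states of the same sign. Beauchard and Pozzoli [5] used operators reachable in small time to produce transport for Schrödinger equations, and we borrow that viewpoint. In those works saturation produces a dense space of spatial profiles, which a symmetry of the modes rules out.

For ensembles of Bloch equations see Li and Khaneja [19], and for ensembles of points see Agrachev and Sarychev [3]. Agrachev and Letrouit [1] proved that generic equivariant systems in finite dimensions are controllable within each symmetry stratum, and simultaneously so in strata of dimension at least two. Chen, He and Tai [7] approximate continuous operators by flows in a latent Hilbert space, with bounded linear operators as controls.

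### 1.1. Results and method

Suppose that $\mathcal K$ uses at least two directions and contains a non-constant mode. **Theorem 3.1** describes all maps that one control can approximate on a compact invariant set of initial states. The only restrictions are continuity, symmetry and homotopy. The maps may be nonlocal and non-injective, and they include the backward heat flow.

**Corollary 3.4** answers the question above. For every $\mathcal K_m$, $m\ge0$, the reachable set from $M_0$ is dense if $M_0\ne M_0^*$. Otherwise it is dense among the symmetric states. **Corollary 3.5** lists the approximately controllable sets of modes. This answers, for approximate controllability of (1.1), the question on minimal sets of modes raised in [21].

Reachability in [21] is defined through coefficients along $\cos2\pi kx$, $k\in\mathbb N_0$, which do not see $M-M^*$. The positive assertions of Corollaries 3.1 and 3.2 there cannot hold for the full state, because non-constant symmetric data stay symmetric. We use no result of [6] or [21].

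The proof draws three operations from the dissipation.

1. The flow replaces fine oscillations by geodesic midpoints. This adds $\nabla_YY$ to the available vector fields $Y$ on the sphere, as the symmetric product does in mechanical systems [18].
2. Conjugating the flow by projective maps of the sphere and averaging over rotations yields transport in $x$.
3. Transport and diffusion replace a state by a geodesic polygon. On polygons, we show that the contraction of edges can be reversed, and that it generates all equivariant vector fields.

### Open perspectives

We give no bound on the size of the controls and no exact controllability result. We do not treat the Landau–Lifshitz–Gilbert equation, since Lemma B.3 uses positivity of the heat kernel.

### Organization of the paper

Section 2 introduces the symmetry group and treats the Lie algebra of the system without drift. Section 3 contains the main theorem, its proof and its corollaries. Appendix A recalls the product formulas of geometric control. Appendix B proves the parabolic estimates.

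## 2. The forced modes and the system without drift

Let $\mathbb T=\mathbb R/2\mathbb Z$ and $\mathcal X=H^1(\mathbb T;\mathbb S^2)$. By reflection, the states of the Neumann problem are the even elements of $\mathcal X$. Put $\varphi_k(x)=\cos2\pi kx$ for $k\in\frac12\mathbb N_0$. Integer $k$ give the modes of [21], and half-integers complete the Neumann basis.

Fix a finite set $\mathcal K\subset\frac12\mathbb N_0\times\{1,2,3\}$. A *control of duration $T$* is a field

$$
v(t,x)=\sum_{(k,j)\in\mathcal K}v_k^j(t)\varphi_k(x)e_j,\qquad 0\le t\le T,
$$

with piecewise constant real amplitudes. Except in Corollary 3.5, we assume:

**(H)** At least two directions $j$ and at least one frequency $k>0$ occur in $\mathcal K$.

**Definition 2.1.** The group $\Gamma$ consists of the pairs $\gamma=(\sigma,Q)$, with $\sigma$ an isometry of $\mathbb T$ and $Q$ a diagonal matrix with diagonal entries $\pm1$, such that

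$$
\varphi_k\circ\sigma=\delta_j\varphi_k\quad\text{for all }(k,j)\in\mathcal K,\qquad \delta_j:=Q_{jj}\det Q .
$$

It acts on $\mathcal X$ by $(\gamma M)(\sigma x)=QM(x)$. *Equivariant* means commuting with $\Gamma$.

Every control satisfies $Q(q\times v(x))=Qq\times v(\sigma x)$. Hence $\Gamma$ maps solutions to solutions with the same control, with or without the drift.

Let $\Sigma$ be the group of all $\sigma$ that occur in $\Gamma$. It preserves some $|\varphi_k|$ with $k>0$, so it is finite, and it contains $x\mapsto-x$. It is therefore generated by the reflections in the points of $\frac1\ell\mathbb Z$, for an integer $\ell=\ell(\mathcal K)\ge1$. We call these points *walls* and the open intervals between them *chambers*. The group $\Sigma$ permutes the chambers simply transitively. Put $D=(0,1/\ell)$. Since $\delta_1\delta_2\delta_3=1$ and two directions occur, the kernel of $\Gamma\to\Sigma$ is $\{(\mathrm{id},\pm I)\}$.

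### 2.1. The Lie algebra of the controlled vector fields

Vector fields are always smooth. A field $Y$ on $\mathbb S^2$ is *odd* if $Y(-q)=-Y(q)$. The rotation fields $K_a(q)=q\times a$ are odd.

For odd $Y$ and $\chi\in C_c^\infty(D)$, let $\langle\chi Y\rangle$ be the field on $\mathbb T\times\mathbb S^2$ that equals $\chi(x)Y(q)$ over $D$ and is invariant under all maps $(x,q)\mapsto(\sigma x,Qq)$ from $\Gamma$. It is tangent to the spheres $\{x\}\times\mathbb S^2$.

**Proposition 2.2.** *There is a finite set $E\subset\mathbb T$ with the following property. For $a\in\mathbb R^3$ and $\chi\in C_c^\infty(D\setminus E)$, the field $\langle\chi K_a\rangle$ lies in the uniform closure of the Lie algebra generated by $\varphi_kK_{e_j}$, $(k,j)\in\mathcal K$.*

*Proof.* **Step (i).** Let $V_1,V_2,V_3$ be the smallest linear spaces of functions such that $\varphi_k\in V_j$ for $(k,j)\in\mathcal K$ and $V_iV_j\subset V_l$ for $\{i,j,l\}=\{1,2,3\}$. The Lie algebra is $\bigoplus_jV_jK_{e_j}$, and $f\circ\sigma=\delta_jf$ for $f\in V_j$. By (H), each $V_j$ contains a product $f_j$ of forced modes.

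Let $\mathcal A$ be the uniformly closed unital algebra generated by $V_1V_1$, $V_2V_2$ and $V_3V_3$. We have $V_jV_jV_i\subset V_i$ for $i\ne j$. So these generators preserve $\operatorname{span}V_1V_2\subset V_3$. Therefore

$$
\mathcal A f_1f_2\subset\overline{V_3}, \tag{2.1}
$$

and likewise after permuting the indices.

**Step (ii).** Put $E=\frac1N\mathbb Z$, where $N=2\prod(2k)^2$ and the product runs over the positive frequencies in $\mathcal K$. This set is $\Sigma$-invariant and contains the zeros of the $f_j$. Suppose that $x\notin E$ and that $\mathcal A$ does not separate $y$ from $x$. We claim that $y\in\Sigma x$.

Testing with $f_j^2$ and $ff_j$ gives signs $\delta_j$ such that $f(y)=\delta_jf(x)$ for all $f\in V_j$. Since $f_1f_2\in V_3$, we have $\delta_1\delta_2=\delta_3$. Fix a forced frequency $k>0$. Then $y=\sigma x$ for some $\sigma z=\pm z+c$ with $2kc\in\mathbb Z$.

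For $(k',j)\in\mathcal K$ with $k'>0$, write

$$
\delta_j\varphi_{k'}(\sigma z)=\cos(2\pi k'z+\vartheta),\qquad \vartheta\in\tfrac{\pi}{2k}\mathbb Z .
$$

At $z=x$ this equals $\cos2\pi k'x$. So either $\vartheta\in2\pi\mathbb Z$ or $8kk'x\in\mathbb Z$, and the second case is excluded by $x\notin E$. Thus $\varphi_{k'}\circ\sigma=\delta_j\varphi_{k'}$. For $k'=0$ this is immediate. Hence $(\sigma,\operatorname{diag}\delta_j)\in\Gamma$, which proves the claim.

**Step (iii).** By the Stone–Weierstrass theorem, $\mathcal A$ contains every continuous $\Sigma$-invariant function that vanishes on $E$. Write $\langle\chi K_a\rangle=\sum_jh_jK_{e_j}$. Then $h_j\circ\sigma=\delta_jh_j$, and $h_j$ vanishes near $E$. So $h_3/(f_1f_2)\in\mathcal A$, and (2.1) gives $h_3\in\overline{V_3}$. The other components are treated in the same way. ∎

## 3. The heat flow with low-mode forcing

Write $\tau(M)=M_{xx}+|M_x|^2M$. Let $S^v:\mathcal X\to\mathcal X$ send an initial state to the final state of

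$$
M_t=\tau(M)+M\times v\quad\text{on }\mathbb T .
$$

Let $S_t$ denote the free flow. By Lemma B.1 these maps are well defined, continuous and injective. They are also equivariant.

**Theorem 3.1.** *Assume (H). Let $T>0$, let $\mathcal C\subset\mathcal X$ be compact and $\Gamma$-invariant, and let $F:\mathcal C\to\mathcal X$. The following are equivalent.*

*(a) For every $\varepsilon>0$ there is a control $v$ of duration $T$ with*
$$\sup_{M\in\mathcal C}\|S^vM-F(M)\|_{H^1}<\varepsilon .$$

*(b) There is a continuous homotopy of equivariant maps $F_s:\mathcal C\to\mathcal X$, $0\le s\le1$, with $F_0(M)=M$ and $F_1=F$.*

We build the control from maps that can be approximated in arbitrarily short time.

**Definition 3.2.** A continuous map from a compact subset of $\mathcal X$ to $\mathcal X$ is *realizable* if it is a uniform limit, in $H^1$, of maps $S^v$ whose durations tend to zero. A map defined on all of $\mathcal X$ is realizable if it is so on every compact set.

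**Lemma 3.3.** *Let $\mathcal C$ be compact and $F:\mathcal C\to\mathcal X$ continuous. Let $G_n$ be finite compositions of realizable maps and of maps $S^v$, the total duration of the latter tending to zero. If $\sup_{\mathcal C}\|G_nM-F(M)\|_\infty\to0$, then $F$ is realizable. In particular, compositions of realizable maps are realizable.*

*Proof.* Choose controls for the factors of $G_n$ from the last to the first, using compactness and the continuity of each $S^v$. This approximates $F$ in the supremum norm in arbitrarily short time. Then append a short free evolution and apply Lemma B.4. ∎

*Proof of Theorem 3.1.* Suppose that (a) holds. Then $F$ is continuous and equivariant. The controlled flow is an equivariant homotopy from the inclusion to $S^v$. For small $\varepsilon$, normalizing $(1-s)S^vM+sF(M)$ pointwise continues it to $F$. This gives (b).

The converse takes four parts. Parts I and II realize maps that act on the values and on the argument of a state. Part III treats polygons, and Part IV concludes. Oscillations are measured in geodesic distance. A state is *$r$-flat* if its oscillation on every interval of length $r$ is at most $1/8$.

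### Part I: Acting on the values

A field $X$ on $\mathbb T\times\mathbb S^2$ that is tangent to the spheres acts pointwise on states through its flow $e^{sX}$. Call $X$ *admissible* if this action is realizable for every $s\ge0$.

**Step (i): rotations.** By Lemma B.2, the fields $\pm\varphi_kK_{e_j}$, $(k,j)\in\mathcal K$, are admissible. By Lemma A.1 and Proposition 2.2, so is $\langle\chi K_a\rangle$ for every $\chi\in C_c^\infty(D\setminus E)$.

**Step (ii): midpoints.** Suppose that $Y$ is odd and $\langle\chi Y\rangle$ is admissible for all $\chi\in C_c^\infty(D\setminus E)$. Let $f_0,f_1\in C_c^\infty(D)$ satisfy $\|f_i\|_\infty\|Y\|_\infty\le1/32$, and put $\Phi_i=e^{\langle f_iY\rangle}$. We claim that the map sending $M$ to the pointwise geodesic midpoint of $\Phi_0M$ and $\Phi_1M$ is realizable.

Let $\theta_n$ be the indicator function of $\{\cos2\pi n\ell x>0\}$. It is $\Sigma$-invariant, and $e^{t\Delta}\theta_n\to1/2$ uniformly for each $t>0$. Choose $g_n\in C_c^\infty(D\setminus E)$, bounded by $\max_i\|f_i\|_\infty$, with $g_n(x)=f_{\theta_n(x)}(x)$ outside a set whose measure tends to zero.

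Let $M$ range over a compact set and put $M_n=e^{\langle g_nY\rangle}M$. These states are within $1/32$ of $M$, so they are $r$-flat for a fixed $r$. Fix $x$, and let $\alpha:[0,1]\to\mathbb S^2$ be the short geodesic from $\Phi_0M(x)$ to $\Phi_1M(x)$. For fixed $t\le r^2/512$, estimate (B.4) gives

$$
|S_tM_n(x)-\alpha(\tfrac12)|^4\le2\sum_{i=0}^1\big(e^{t\Delta}|\Phi_iM-\Phi_iM(x)|^4\big)(x)+o(1)\qquad(n\to\infty),
$$

uniformly in $x$ and $M$. By equicontinuity, the sum tends to zero uniformly as $t\to0$. Lemma 3.3 proves the claim.

**Step (iii): all odd fields.** Let $\mathfrak g$ be the set of odd $Y$ such that $\langle\chi Y\rangle$ is admissible for all $\chi\in C_c^\infty(D)$. Step (ii) with $f_0=f_1$ gives $K_a\in\mathfrak g$.

Given $\chi$, take $\chi_1\in C_c^\infty(D)$ equal to $1$ on its support. By Lemma A.1 and the identity $[\chi Y,\chi_1Z]=\chi[Y,Z]$, the set $\mathfrak g$ is a Lie algebra that contains its smooth uniform limits. Conjugation by $e^{\langle\chi_1K_a\rangle}$ shows that it is invariant under $SO(3)$.

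Let $Y\in\mathfrak g$, and apply Step (ii) with $f_0=-f_1=\sqrt{2s}\,\chi$. By Taylor's formula, the midpoint map is

$$
\mathrm{id}+s\langle\chi^2\nabla_YY\rangle+O(s^2).
$$

So $\langle\chi^2Z\rangle$ is admissible for $Z=\nabla_YY$, and also for all its rotations $R_*Z$.

The sphere has no nonzero invariant vector field, so $\int_{SO(3)}R_*Z\,dR=0$. For a neighbourhood $O$ of the identity we therefore have

$$
-\frac1{|O|}\int_OR_*Z\,dR=\frac1{|O|}\int_{SO(3)\setminus O}R_*Z\,dR .
$$

Admissible fields form a closed convex cone. Shrinking $O$ shows that $-\langle\chi^2Z\rangle$ is admissible. Since $4\chi=(\chi_1+\chi)^2-(\chi_1-\chi)^2$, we get $\nabla_YY\in\mathfrak g$.

Polarization and the Lie bracket now give $\nabla_YZ\in\mathfrak g$ for all $Y,Z\in\mathfrak g$. A direct computation yields

$$
\nabla_YK_a=(a\cdot q)\,Y\times q,\qquad \nabla_{\nabla_YK_a}K_b=-(a\cdot q)(b\cdot q)\,Y .
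$$

Thus $\mathfrak g$ is stable under multiplication by even polynomials, and hence by all smooth even functions. Every odd field can be written as $Y=\sum_j(Y\cdot K_{e_j})K_{e_j}$, with even coefficients. Therefore **$\mathfrak g$ contains all odd fields**.

### Part II: Acting on the argument

A *reparametrization* is a diffeomorphism of $\mathbb T$ that commutes with $\Sigma$ and is the identity near the walls. Functions $f,g\in C_c^\infty(D)$ are extended $\Sigma$-invariantly.

**Step (i): transport.** Fix a nonzero symmetric traceless matrix $A$. The maps $\Psi_s(q)=e^{sA}q/|e^{sA}q|$ form the flow of an odd field $Y_A$, and their Jacobian is $|e^{sA}q|^{-3}$. Put

$$
\Lambda(s)=-\frac3{4\pi}\int_{\mathbb S^2}\log|e^{sA}q|\,dq .
$$

Then $\Lambda(0)=\Lambda'(0)=0$. Also $\Lambda''<0$, because $\partial_s^2\log|e^{sA}q|=2|Y_A(\Psi_sq)|^2$. Hence $\Lambda=-\Xi^2$ for a smooth diffeomorphism $\Xi$ of $\mathbb R$ with $\Xi(0)=0$.

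For $f\in C_c^\infty(D)$ and $R\in SO(3)$, let $\Phi=\Phi_R=e^{\langle fR_*Y_A\rangle}$, viewed as a map $\mathbb T\times\mathbb S^2\to\mathbb S^2$. Both it and its inverse on states are realizable by Part I. If $M=\Phi(x,N)$ solves the free equation, the chain rule gives

$$
N_t=\tau(N)+B_2(N_x,N_x)+B_1N_x+B_0. \tag{3.1}
$$

The coefficients, evaluated at $(x,N)$, are

$$
B_2=(d_q\Phi)^{-1}\nabla d_q\Phi,\qquad B_1\xi=2(d_q\Phi)^{-1}\nabla_x(d_q\Phi\,\xi),\qquad B_0=(d_q\Phi)^{-1}\nabla_x\partial_x\Phi .
$$

Jacobi's formula gives $\operatorname{tr}B_1=2\partial_x\log\det d_q\Phi$.

Fix $x$ and average these tensors over $R$. Since $\Psi_s$ commutes with $-I$, the averages are $O(3)$-invariant. The stabilizer of a point acts on its tangent plane as $O(2)$. So the averages of $B_2$ and $B_0$ vanish, and the average of $B_1$ is scalar. Taking its trace, we find the averaged equation

$$
N_t=\tau(N)+(\Lambda\circ f)'N_x. \tag{3.2}
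$$

By Lemma B.5, the time-$\varepsilon$ map of (3.2) is a limit of compositions of maps $\Phi_R^{-1}S_t\Phi_R$ with total free time $\varepsilon$.

Given $g\in C_c^\infty(D)$, take $f=\Xi^{-1}(g/\sqrt\varepsilon)$. Then $(\Lambda\circ f)'=-(g^2)'/\varepsilon$. Let $\varepsilon\to0$. By Lemmas B.2 and 3.3, the map $M\mapsto M\circ\phi$ is realizable when $\phi$ is the time-one flow of $-(g^2)'$.

**Step (ii): all reparametrizations.** Let $b\in C_c^\infty(D)$, and let $J\subset D$ be a compact interval containing its support. There is $g\in C_c^\infty(D)$ with $-(g^2)'=b$ on $J$: cut off $(C-\int_0^xb)^{1/2}$ outside $J$, with $C$ large.

The flows of $b$ and $-(g^2)'$ agree on $J$, and both preserve each component of $D\setminus J$. So they differ by at most $|D\setminus J|$. Letting $J$ exhaust $D$, we can realize composition with the flow of $b$, extended by $\Sigma$.

On $D$, any reparametrization $\phi$ is the endpoint of the isotopy $(1-s)\,\mathrm{id}+s\phi$. Freezing its velocity field on short time intervals shows that $\phi$ is a uniform limit of products of such flows. Hence **$M\mapsto M\circ\phi$ is realizable for every reparametrization $\phi$**.

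**Step (iii): sampling.** Let $P\subset\mathbb T$ be a nonempty finite $\Sigma$-invariant set containing no wall. Its *gaps* are the closed intervals between consecutive points. Every wall is the midpoint of a gap. For $p\in(\mathbb S^2)^P$ with nearby consecutive entries, let $\iota_P(p)\in\mathcal X$ be the interpolation of $p$ by short geodesics of constant speed. We claim:

**(S)** *The map $M\mapsto\iota_P(M|_P)$ is realizable on every compact set of states whose oscillation on each gap is at most $1/16$.*

Let $r$ be the length of the shortest gap. Choose reparametrizations $\phi_n$ that preserve each gap and converge, away from the midpoints, to the projection onto the nearest point of $P$. The states $M\circ\phi_n$ are $r$-flat.

Consider a gap $[y,y']$ with midpoint $z$, and let $\alpha$ be the short geodesic from $M(y)$ to $M(y')$. Let $\theta:\mathbb T\to\{0,1\}$ equal $\mathbf 1_{x>z}$ on $(y-r/2,y'+r/2)$. On that interval, $M\circ\phi_n\to\alpha(\theta)$ almost everywhere. By (B.4),

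$$
S_t(M\circ\phi_n)(x)=\alpha\Big(\beta\Big(\frac{x-z}{\sqrt t}\Big)\Big)+o(1),\qquad x\in[y,y'],
$$

where $\beta(s)=(4\pi)^{-1/2}\int_{-\infty}^se^{-u^2/4}du$. The error tends to zero, uniformly in $x$ and $M$, when first $n\to\infty$ and then $t\to0$.

The main term is $\iota_P(M|_P)\circ\psi_t$, where $\psi_t(x)=y+(y'-y)\beta((x-z)/\sqrt t)$ on this gap. The map $\psi_t$ does not depend on $M$. It is increasing, fixes the walls and commutes with $\Sigma$, and its jumps at $P$ tend to zero. So it is within $o(1)$ of a reparametrization $\tilde\psi_t$.

Composition with $\tilde\psi_t^{-1}$ preserves supremum distances. Hence

$$
\big(S_t(M\circ\phi_n)\big)\circ\tilde\psi_t^{-1}=\iota_P(M|_P)+o(1),
$$

and Lemma 3.3 proves (S).

### Part III: Vector fields on polygons

Assume that $P$ has at least two points in each chamber, and put

$$
U=\{p\in(\mathbb S^2)^P:\ \operatorname{dist}(p_y,p_{y'})<1/64\text{ for all neighbours }y,y'\}.
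$$

The group $\Gamma$ acts on $U$ by $(\gamma p)_{\sigma y}=Qp_y$. We identify $U$ with $\iota_P(U)\subset\mathcal X$. An equivariant field $V$ is *admissible* on an invariant open subset of $U$ if $e^{sV}$, $s\ge0$, is realizable on every compact set whose trajectories stay in that subset up to time $s$. We shall prove that **every equivariant field is admissible on $U$**.

For an odd function $W:U\to\mathbb R^3$ with $W(p)\perp p_y$, let $[W]_y$ be the equivariant field whose $y$-component is $W$ and whose components outside $\Sigma y$ vanish. Inside $[\,\cdot\,]_y$, objects defined on $\mathbb S^2$ are evaluated at $p_y$ unless indicated otherwise.

**Step (i): moving vertices.** The field $[Y]_y$ is admissible for every odd $Y$. By symmetry we may take $y\in D$. Choose $\chi$ equal to $1$ at $y$ and to $0$ at the other points of $P\cap D$. For small $s$, the map $e^{s\langle\chi Y\rangle}$ followed by (S) is $e^{s[Y]_y}$.

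Next let $y'$ be a neighbour of $y$. Then $[\log_{p_y}p_{y'}]_y$ is admissible, where $\log$ is the inverse of the Riemannian exponential map. Indeed, for small $s>0$ there is a reparametrization that moves $y$ to $y+s(y'-y)$ and fixes $P\setminus\Sigma y$. It maps each gap into three consecutive gaps, so (S) can be applied after it. The result is $p\mapsto p+s[\log_{p_y}p_{y'}]_y+O(s^2)$, and Lemma A.1(a) applies.

**Step (ii): reversing the contraction.** Let $V$ be admissible, and let $B$ be a smooth field of endomorphisms of $T\mathbb S^2$ with $B(-q)=B(q)$. We claim that

$$
\pm[BV_y]_y\ \text{ are admissible.} \tag{3.3}
$$

Let $h$ be an even function and $Y$ an odd field on $\mathbb S^2$. Put $Z_n=n^{-1}\sin(nh)Y$. We first compute the differential of $e^{Z_n}$ at a point $q$. Set $\lambda=Yh(q)$ and $\Pi\xi=dh_q(\xi)Y(q)$, so that $\Pi^2=\lambda\Pi$.

Up to time one, the trajectory stays within $O(1/n)$ of $q$. The phase $u=nh$ and a tangent vector $\xi$ evolve by

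$$
\dot u=\lambda\sin u+O(1/n),\qquad \dot\xi=\cos u\;\Pi\xi+O(|\xi|/n).
$$

Let $\bar u$ solve $\dot{\bar u}=\lambda\sin\bar u$ with $\bar u(0)=nh(q)$. Then $de^{Z_n}=e^{\mu\Pi}+O(1/n)$, where $\mu=\int_0^1\cos\bar u\,ds$. From $\tan(\bar u(s)/2)=e^{\lambda s}\tan(\bar u(0)/2)$ we obtain

$$
e^{-\lambda\mu}=\Big(\frac{\partial\bar u(1)}{\partial\bar u(0)}\Big)^{-1}=\cosh\lambda-\sinh\lambda\,\cos(nh(q)).
$$

Applying this also to $-Y$, we find, uniformly in $q$,

$$
(de^{\pm Z_n})^{-1}=I+\frac{\cosh\lambda-1\mp\sinh\lambda\,\cos(nh)}{\lambda}\,\Pi+O(1/n).
$$

The quotient extends smoothly to $\lambda=0$.

The maps $e^{\pm[Z_n]_y}$ are realizable and tend uniformly to the identity. On any relatively compact invariant open subset of $U$, the two pull-backs of $V$ by these maps are therefore admissible for large $n$. In their mean the oscillating term cancels. Letting $n\to\infty$, we conclude that

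$$
V+[\omega(Yh)\,dh(V_y)\,Y]_y\ \text{ is admissible},\qquad \omega(\lambda)=\frac{\cosh\lambda-1}{\lambda}.
$$

Now take $h=(a\cdot q)^2$ and $Y=\nabla h+\nu gK_a$, with $g$ even and $\nu\in\mathbb R$. Since $K_ah=0$, we have $Yh=|\nabla h|^2$ for every $\nu$. Divide by $|\nu|$ and let $\nu\to\pm\infty$. This gives (3.3) for

$$
B\xi=g\,\omega(|\nabla h|^2)\,dh(\xi)\,K_a. \tag{3.4}
$$

The fields $B$ that satisfy (3.3) for all admissible $V$ form an algebra under composition. At a given $q$, choose $a=q+w$ with $w$ a unit tangent vector, and $g=1$. Then (3.4) is a nonzero multiple of $\xi\mapsto(w\cdot\xi)\,q\times w$. Two orthogonal choices of $w$ generate $\operatorname{End}(T_q\mathbb S^2)$. Since $g$ is an arbitrary even function, an even partition of unity gives (3.3) for every $B$.

Taking $B=I$ and summing over $y\in P\cap D$, we see that $-V$ is admissible. So the admissible fields form a Lie algebra.

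**Step (iii): algebras of coefficients.** Call a function on $U$ *even* if $c(-p)=c(p)$. Let $\mathcal A_y$ be the space of smooth even $c$ such that $[cY]_y$ is admissible for all odd $Y$. It contains the constants and its smooth locally uniform limits. It is stable under multiplication by even functions of $p_y$. By (3.3),

$$
W(p_y)\cdot V_y\in\mathcal A_y\quad\text{for admissible }V\text{ and odd fields }W. \tag{3.5}
$$

We show that $\mathcal A_y$ is an algebra. Let $c,c'\in\mathcal A_y$ and let $h$ be even. The Lie bracket of

$$
n^{-1/2}[c\cos(nh)\nabla h]_y\quad\text{and}\quad n^{-1/2}[c'\sin(nh)\nabla h]_y
$$

is $[cc'|\nabla h|^2\nabla h]_y+O(1/n)$. So (3.5) gives $cc'|\nabla h(p_y)|^4\in\mathcal A_y$. The functions $h_{ij}(q)=q_iq_j$ satisfy

$$
\sum_{i,j}|\nabla h_{ij}|^2=4. \tag{3.6}
$$

Hence $\sum|\nabla h_{ij}|^4$ is positive. Summing over $i,j$ and dividing by it, we get $cc'\in\mathcal A_y$.

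Let $y'$ be a neighbour of $y$. By Step (i) and (3.5), the algebra $\mathcal A_y$ contains all functions $W(p_y)\cdot\log_{p_y}p_{y'}$. Together with the even functions of $p_y$, they separate the pairs $(p_y,p_{y'})$ up to a common sign. By Stone–Weierstrass, $\mathcal A_y$ contains every smooth even function of $p_{y'}$.

**Step (iv): propagation across the walls.** Suppose that $z\notin\Sigma y$ and that $\mathcal A_y$ contains all smooth even functions of $p_z$. We claim that $\mathcal A_z\subset\mathcal A_y$.

For $c\in\mathcal A_z$, the bracket of $[c\nabla h_{ij}]_z$ and $[h_{ij}(p_z)Y]_y$ has $y$-component $c\,|\nabla h_{ij}(p_z)|^2Y(p_y)$. Sum over $i,j$, and apply (3.6) and then (3.3) with $B=I$. This gives $c\in\mathcal A_y$.

Applied to neighbours, the claim shows that $\mathcal A_y$ is the same for all $y$ in one chamber. Now let $y'$ and $z$ be neighbours across a wall, so that $z\in\Sigma y'$. Choose $y\ne y'$ in the chamber of $y'$. Then $z\notin\Sigma y$, and $\mathcal A_y=\mathcal A_{y'}$ contains the even functions of $p_z$. So $\mathcal A_z\subset\mathcal A_{y'}$. Exchanging the roles of $y'$ and $z$ gives equality.

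Thus all the algebras coincide, and they contain the even functions of each single vertex. These functions separate the points of $U/\{\pm1\}$, because neighbouring vertices are close and so their signs cannot be changed independently. By Stone–Weierstrass, $\mathcal A_y$ contains every smooth even function on $U$. Every equivariant field has the form

$$
V=\sum_{y\in P\cap D}\ \sum_{j=1}^3\big[(V_y\cdot K_{e_j})K_{e_j}\big]_y ,
$$

so it is admissible.

### Part IV: Conclusion

**Step (i): maps near the inclusion.** Let $\mathcal C$ be compact and invariant. Let $F:\mathcal C\to\mathcal X$ be continuous and equivariant, with $\operatorname{dist}(F(M)(x),M(x))\le1/200$ for all $M$ and $x$. We show that $F$ is realizable. As in the register construction of [16], one set of vertices stores the input and another receives the output.

Fix a small $\varepsilon>0$. On $\mathcal C$ the $H^1$ and uniform topologies agree. So there is $\eta\in(0,\varepsilon)$ such that

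$$
\|M-M'\|_\infty\le3\eta\ \Longrightarrow\ \|F(M)-F(M')\|_\infty\le\varepsilon\qquad(M,M'\in\mathcal C).
$$

Choose disjoint nonempty finite $\Sigma$-invariant sets $P_1,P_2$ avoiding the walls. Take them so fine that all states in $\mathcal C\cup F(\mathcal C)$ oscillate by less than $\eta$ on the gaps of either set. Put $P=P_1\cup P_2$.

Choose a finite invariant set $\mathcal N\subset\mathcal C$ whose open $\eta$-balls in the supremum norm cover $\mathcal C$. Let $\rho\ge0$ be a smooth radial function on $\mathbb R^3$ that is positive exactly on $\{|\xi|<\eta\}$. For $y\in P_2$ put

$$
G_y(p)=\sum_{M'\in\mathcal N}F(M')(y)\prod_{z\in P_1}\rho\big(p_z-M'(z)\big),\qquad V_y=G_y-(G_y\cdot p_y)p_y ,
$$

and put $V_z=0$ for $z\in P_1$. The field $V$ is equivariant, and $G_y$ is constant along its flow.

Start from $p=M|_P$ with $M\in\mathcal C$. At least one weight in $G_y$ is positive, and a positive weight forces $\|M-M'\|_\infty\le3\eta$. So $G_y$ is a positive multiple of a vector within $\varepsilon$ of $F(M)(y)$. By compactness, $|G_y|$ is bounded below. Hence $p_y$ converges to $G_y/|G_y|$ along the short geodesic, uniformly in $M$. Neighbouring vertices stay within $1/100+O(\varepsilon)<1/64$ of each other, so the flow stays in $U$.

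Apply (S) for $P$, then $e^{sV}$ for a large $s$, and then (S) for $P_2$. The last step is allowed, since the polygon oscillates by at most $1/100+O(\varepsilon)$ on each gap of $P_2$. The composition is realizable and lies within $O(\varepsilon)$ of $F$ in the supremum norm. By Lemma 3.3, $F$ is realizable.

**Step (ii): following the homotopy.** Let $F_s$ be as in (b). Choose $0=s_0<\dots<s_n=1$ so that consecutive maps $F_{s_i}$ are pointwise within $1/400$. Suppose that some $S^v$ is pointwise within $1/400$ of $F_{s_i}$ on $\mathcal C$. For $i=0$ this holds with duration zero.

Since $S^v$ is injective, it is an equivariant homeomorphism from $\mathcal C$ onto the compact invariant set $S^v\mathcal C$. Step (i) applies there to $F_{s_{i+1}}\circ(S^v)^{-1}$. We can therefore prolong $v$, by an arbitrarily short time, so as to approximate $F_{s_{i+1}}$ arbitrarily well. After $n$ steps we see that $F$ is realizable.

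**Step (iii): the prescribed time.** Choose $t<T/2$ so small that Lemma B.4 applies to $F(\mathcal C)$ and $\varepsilon$. Let the flow run freely for time $T-2t$. The map $F\circ S_{T-2t}^{-1}$ on $S_{T-2t}\mathcal C$ satisfies (b), because both $F$ and $S_{T-2t}$ are equivariantly homotopic to the inclusion.

By Step (ii), we can approximate this map as closely as we like by a control of duration at most $t$. Let the flow run freely for the remaining time, which lies in $[t,2t]$. Lemma B.4 gives (a). ∎

### 3.1. Reachable sets

An equivariant map on one orbit $\Gamma M_0$ is determined by its value at $M_0$. That value may be any state fixed by the stabilizer of $M_0$. So under (H), Theorem 3.1 gives:

**(R)** *The $H^1$-closure of the time-$T$ reachable set from $M_0$ is the path component of $M_0$ in the set of states fixed by its stabilizer.*

We now return to the Neumann problem.

**Corollary 3.4.** *Consider (1.1) with $\mathcal K=\mathcal K_m$, $m\in\mathbb N_0$. Let $T>0$ and $M_0\in H^1(0,1;\mathbb S^2)$.*

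- *If $M_0\ne M_0^*$, the time-$T$ reachable set is dense in $H^1(0,1;\mathbb S^2)$.*
- *If $M_0=M_0^*$, its closure is $\{M:M=M^*\}$. This includes constant $M_0$.*

*Moreover, let $M^1,\dots,M^n$ be non-symmetric states with $M^i\ne\pm M^j$ and $M^i\neq\pm(M^j)^*$ for $i\ne j$. Then one control of duration $T$ steers them arbitrarily close to any $n$ targets.*

*Proof.* For these sets, Definition 2.1 forces $\delta_1=\delta_2=\delta_3=1$ and $\sigma x=\pm x+c$ with $c\in\mathbb Z$. So $\Gamma$ acts on even states by $M\mapsto\pm M,\pm M^*$. No state satisfies $M=-M$ or $M=-M^*$, as one sees at $x=1/2$. The space of all states and the space of symmetric states are path connected, by contracting the interval to its midpoint. Now apply (R). For the last assertion, apply Theorem 3.1 to the union of the $n$ orbits. ∎

**Corollary 3.5.** *Let $\mathcal K\subset\frac12\mathbb N_0\times\{1,2,3\}$ be any finite set and let $T>0$. Call an initial state of (1.1) controllable if its time-$T$ reachable set is dense in $H^1(0,1;\mathbb S^2)$.*

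- *The controllable states contain an open dense set if and only if (H) holds.*
- *All states are controllable if and only if (H) holds and $\ell(\mathcal K)=1$.*

*The least possible number of modes is two in the first case and three in the second.*

*Proof.* If only the direction $e_j$ is forced, then $u=M\cdot e_j$ solves $u_t=u_{xx}+|M_x|^2u$, which preserves positivity. If only constant modes are forced, the energy cannot increase, by (B.2). In both cases a nonempty open set of states is not controllable.

Assume (H). By (R), an even state is controllable if its stabilizer is $\{(x\mapsto\pm x,I)\}$. Each other element of $\Gamma$ fixes a closed nowhere dense set of even states, and this set is empty when $\ell=1$. If $\ell\ge2$, then $\Gamma$ contains an element $(x\mapsto x+2/\ell,Q)$ with $Qe_1=e_1$. From the constant state $e_1$, only states with $M(2/\ell)=QM(0)$ can then be reached.

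Any two modes in different directions admit the symmetry $x\mapsto1-x$ with a suitable $Q$, because $\varphi_k(1-x)=\pm\varphi_k(x)$. Finally, $\{(0,1),(\frac12,2)\}$ satisfies (H), and $\{(0,1),(0,2),(\frac12,1)\}$ satisfies (H) with $\ell=1$. ∎

**Remark 3.6.** For compact invariant $\mathcal C$, the backward flow $S_t^{-1}$ on $S_t\mathcal C$ satisfies (b). So under (H), one control approximately undoes the heat flow on the whole set. The homotopy condition in (b) cannot be dropped: on the sphere of constant states, $M\mapsto-M$ is equivariant, but evaluating it at a point gives a map of degree $-1$.

## Appendix A. Product formulas

The following standard facts (compare [14]) apply to the notions of admissibility in Parts I and III. By Lemma 3.3, the realizable maps in both settings are closed under composition and under smooth uniform limits.

**Lemma A.1.**

*(a) Suppose that on each compact set there are, for small $s>0$, realizable maps $\Psi_s=e^{sV}+o(s)$, with a uniform remainder. Then $V$ is admissible.*

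*(b) Admissible fields form a convex cone that contains its smooth locally uniform limits.*

*(c) The fields $V$ for which $\pm V$ are admissible form a Lie algebra.*

*Proof.* For (a), work in a compact neighbourhood of the trajectories. The discrete Gronwall inequality gives $(\Psi_{s/n})^n\to e^{sV}$ uniformly. Sums and brackets then follow from

$$
e^{sV}e^{sW}=e^{s(V+W)}+O(s^2),\qquad e^{-\sqrt sW}e^{-\sqrt sV}e^{\sqrt sW}e^{\sqrt sV}=e^{s[V,W]}+O(s^{3/2}).
$$

If $V_n\to V$ locally uniformly and $V$ is smooth, Gronwall's inequality gives $e^{sV_n}\to e^{sV}$. ∎

## Appendix B. Estimates for the heat flow

We use the standard local theory for $N_t=N_{xx}+f(x,N,N_x)$ on $\mathbb T$, where $f$ is a polynomial of degree at most two in $N_x$ with smooth coefficients; see [12, Chapter 3]. Such an $f$ is Lipschitz from bounded sets of $H^1$ to $L^1$. Moreover,

$$
\|e^{t\Delta}\|_{L^1\to H^1}\le C(1+t^{-3/4}).
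$$

The contraction principle gives unique local solutions in $C([0,T];H^1)$. They are smooth for $t>0$. They can be continued, and they depend on the data in a Lipschitz way, as long as they stay bounded in $H^1$.

**Lemma B.1.** *Let $v$ be a control and $b\in C^\infty(\mathbb T)$. The equation*

$$
M_t=\tau(M)+M\times v+bM_x \tag{B.1}
$$

*is globally well posed in $\mathcal X$, and*

$$
\frac12\frac d{dt}\|M_x\|_2^2+\|\tau(M)\|_2^2=\int M_x\cdot(M\times v_x)+\frac12\int b'|M_x|^2 . \tag{B.2}
$$

*The maps $S^v$ are injective.*

*Proof.* The function $u=|M|^2-1$ solves $u_t=u_{xx}+bu_x+2|M_x|^2u$ with zero data, so it vanishes. Testing (B.1) with $-M_{xx}$ gives (B.2), and hence global existence.

For injectivity we use logarithmic convexity [4]. Let $w$ be the difference of two solutions with $b=0$ and $w(0)\ne0$. Choose $t_1>0$ with $w(t_1)\ne0$. For $t\ge t_1$, the function $g=w_t-w_{xx}$ satisfies $\|g\|_2\le C\|w\|_{H^1}$. As long as $w\neq0$, the quotient $\lambda=\|w_x\|_2^2/\|w\|_2^2$ satisfies

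$$
\lambda'\|w\|_2^2=-2\|w_{xx}+\lambda w\|_2^2-2\langle w_{xx}+\lambda w,g\rangle\le\tfrac12\|g\|_2^2 .
$$

So $\lambda'\le C(1+\lambda)$, and $\lambda$ stays bounded. Since $(\log\|w\|_2^2)'\ge-C(1+\lambda)$, the difference cannot vanish in finite time. ∎

**Lemma B.2.** *Let $h$ be a linear combination of the forced modes and let $b\in C^\infty(\mathbb T)$. Put $\mathcal BM=M\times h+bM_x$. The solution of $M_t=\tau(M)+\varepsilon^{-1}\mathcal BM$ satisfies*

$$
\|M(\varepsilon)-e^{\mathcal B}M(0)\|_\infty\to0\qquad(\varepsilon\to0),
$$

*uniformly for $M(0)$ in bounded subsets of $\mathcal X$.*

*Proof.* By (B.2), both $\sup_{t\le\varepsilon}\|M\|_{H^1}$ and $\int_0^\varepsilon\|\tau(M)\|_2^2\,dt$ are bounded independently of $\varepsilon$. The linear group $e^{s\mathcal B}$ is bounded on $L^2$ and on $H^1$ for $|s|\le1$. Duhamel's formula bounds the difference in $L^2$ by $C\int_0^\varepsilon\|\tau(M)\|_2\,dt\le C\sqrt\varepsilon$. Now use $\|w\|_\infty^2\le C\|w\|_2\|w\|_{H^1}$. ∎

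The next estimate does not involve the energy of the data. It is in the spirit of the small-oscillation theory of Koch and Lamm [17], and its second step is Khasminskii's argument [15].

**Lemma B.3.** *Let $M_0,M_0'\in\mathcal X$ be $r$-flat and let $0<t\le r^2/512$. Then, pointwise,*

$$
|S_tM_0-S_tM_0'|^4\le2e^{t\Delta}|M_0-M_0'|^4 . \tag{B.3}
$$

*If $\alpha:[0,1]\to\mathbb S^2$ is a geodesic of constant speed and length at most $1/8$, and $\theta:\mathbb T\to[0,1]$ is measurable, then*

$$
|S_tM_0-\alpha(e^{t\Delta}\theta)|^4\le2e^{t\Delta}|M_0-\alpha(\theta)|^4 . \tag{B.4}
$$

*Proof.* Write $L=\partial_t-\partial_{xx}$ and $\mathcal Jg(t)=\int_0^te^{(t-s)\Delta}g(s)\,ds$. Let $M=S_tM_0$ and $M'=S_tM_0'$.

**Step (i).** Put $u=e^{t\Delta}M_0$. Since $L|u|^2=-2|u_x|^2$, Chebyshev's inequality for the Gaussian kernel gives

$$
2\mathcal J|u_x|^2(t,x)=1-|u(t,x)|^2\le\big(e^{t\Delta}|M_0-M_0(x)|^2\big)(x)\le\frac1{64}+\frac{8t}{r^2}\le\frac1{32}.
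$$

Let $\kappa(t)$ be the supremum of $\mathcal J|M_x|^2$ on $[0,t]\times\mathbb T$. It is continuous and $\kappa(0)=0$, because $|M_x|^2$ is continuous in time with values in $L^1$.

Duhamel's formula gives $|M-u|\le\kappa$, so $M\cdot u\ge1-\kappa$. Therefore

$$
L(M\cdot u)=|M_x|^2M\cdot u-2M_x\cdot u_x\ge(\tfrac12-\kappa)|M_x|^2-2|u_x|^2 .
$$

We also have $\mathcal JL(M\cdot u)=M\cdot u-1\le0$. Hence $(\frac12-\kappa)\kappa\le\frac1{32}$. This inequality fails at $\kappa=1/8$, so $\kappa<1/8$ by continuity. The same bound holds for $M'$.

**Step (ii).** Put $w=M-M'$ and $\varrho=|M_x|^2+|M'_x|^2$, so that $\mathcal J\varrho\le1/4$. Since $w\cdot M=-w\cdot M'=|w|^2/2$,

$$
L|w|^2=-2|w_x|^2+\varrho|w|^2 . \tag{B.5}
$$

By a Neumann series, the equation $\zeta=1+\mathcal J(2\varrho\zeta)$ has a solution with $1\le\zeta\le2$. For $\eta>0$ put $z=\big(\zeta\,(e^{t\Delta}|w(0)|^4+\eta)\big)^{1/2}$. Concavity of the geometric mean gives $Lz\ge\varrho z$. Hence

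$$
(|w|^2-z)_+\le\mathcal J\big(\varrho\,(|w|^2-z)_+\big).
$$

Taking suprema gives $|w|^2\le z$. Letting $\eta\to0$ proves (B.3).

For smooth $\theta$, the state $\alpha(\theta)$ is $r$-flat and $S_t\alpha(\theta)=\alpha(e^{t\Delta}\theta)$. This gives (B.4) for smooth $\theta$, and approximation gives it in general. ∎

**Lemma B.4.** *Let $\mathcal C'\subset\mathcal X$ be compact and let $\varepsilon>0$. For every sufficiently small $t>0$ there is $a>0$ with the following property. If $M\in\mathcal X$, $M'\in\mathcal C'$ and $\|M-M'\|_\infty\le a$, then $\|S_sM-M'\|_{H^1}<\varepsilon$ for all $s\in[t,2t]$.*

*Proof.* For small $a$, all the states in question are $r$-flat for a fixed $r$. Take $t\le r^2/512$ so small that $\|S_sM'-M'\|_{H^1}<\varepsilon/2$ for all $s\le2t$ and $M'\in\mathcal C'$.

Put $w(s)=S_sM-S_sM'$. By (B.3), $|w|\le2a$ up to time $t$. Integrate (B.5), using $\varrho\le2|w_x|^2+3|(S_sM')_x|^2$. For $8a^2\le1$ this gives $\int_0^t\|w_x\|_2^2\,ds\le Ca^2$. So $\|w(s_0)\|_{H^1}\le Ca/\sqrt t$ for some $s_0\le t$. Lipschitz dependence on the data from time $s_0$ finishes the proof. ∎

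The last lemma is an instance of the averaging principle; compare [12, Section 3.4].

**Lemma B.5.** *Fix $f\in C_c^\infty(D)$ and $T>0$. There are piecewise constant maps $R_n:[0,T]\to SO(3)$ such that the solutions of (3.1) with $R=R_n(t)$ converge in $C([0,T];H^1)$ to the solution of (3.2) with the same initial state. The convergence is uniform on compact sets of initial states.*

*Proof.* Choose $R_n$ so that $dt\,\delta_{R_n(t)}\to dt\,dR$ weakly. For example, let $R_n$ run with period $1/n$ through the first $n$ terms of an equidistributed sequence.

Write the two equations as $N_t=N_{xx}+\mathcal F_R(N)$ and $N_t=N_{xx}+\bar{\mathcal F}(N)$. Let $N_n$ and $N$ be their solutions, which exist by Lemma B.1. Put

$$
\mathcal E_n(t)=\int_0^te^{(t-s)\Delta}\big(\mathcal F_{R_n(s)}-\bar{\mathcal F}\big)(N(s))\,ds .
$$

A continuous cut-off that removes $t-s<\eta$ changes $\mathcal E_n$ by $O(\eta^{1/4})$ in $H^1$. As $t$ and the initial state vary, the remaining integrands form a compact subset of $C([0,T]\times SO(3);H^1)$. Hence $\mathcal E_n\to0$ uniformly.

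As long as $\|N_n-N\|_{H^1}\le1$, we have

$$
\|N_n(t)-N(t)\|_{H^1}\le\|\mathcal E_n(t)\|_{H^1}+C\int_0^t(t-s)^{-3/4}\|N_n(s)-N(s)\|_{H^1}\,ds .
$$

The Gronwall inequality with a weakly singular kernel [12, Lemma 7.1.1] proves the convergence. ∎
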